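# Root-$N$ Policy Learning Beyond Donsker: The Exact Trade-off Between Policies and Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of offline policy learning in finite-horizon Markov decision processes on $[0,1]^d$. The benchmark consists of $s$-Hölder policies with action probabilities bounded away from zero, and the dynamics are $\beta$-Hölder. The benchmark is Donsker only for $s>d/2$. We show that root-$N$ regret is attainable if and only if $3s+\min(s,\beta)\ge d$, up to a logarithmic factor on the edge $s=d/4$. Thus $s\ge d/3$ suffices with no smoothness of the dynamics. Throughout the root-$N$ region, any $\beta>0$ makes the constant polynomial in the horizon. Our estimator takes a cross-fitted signed gradient step out of the policy class. An estimator that stays in the class cannot attain root-$N$ regret for any $s<d/2$ and any $\beta$.

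## 1 Introduction

Sequences of medical, educational or social interventions often have to be chosen from logged data. The usual goal is a policy that does nearly as well as the best member of a benchmark class. A richer class makes this guarantee more valuable, so it matters how rich the class can be before regret of order $N^{-1/2}$ is lost.

Root-$N$ regret is well understood under VC, entropy-integral and Donsker conditions (Kitagawa and Tetenov, 2018; Luedtke and Chambaz, 2020; Athey and Wager, 2021), including with several stages (Sakaguchi, 2024). For classes with entropy $\epsilon^{-p}$, $p>2$, the general bounds slow to $N^{-1/p}$ (Rakhlin et al., 2017; Foster and Syrgkanis, 2023). Other recent work exploits structure in the environment (Koch et al., 2026; Wang et al., 2026). Our starting point is Bibaut et al. (2026). For contextual bandits, they bound the entropy-regularized regret of a cross-fitted natural gradient update by a root-$N$ term plus products of policy and environment errors. They argue that simple dynamics can therefore compensate for a non-Donsker policy class. Their bound leaves open when this compensation is possible, and at what rate of exchange.

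We answer both questions for the unregularized value, for Hölder classes and every horizon. With policy smoothness $s<d/2$ and environment smoothness $\beta\ge0$, the minimax regret has order

$$
r_N=\max\{N^{-1/2},\,w_\star^{s+\beta}\},\qquad
w_\star=\begin{cases}N^{-1/(d-s+\beta)},&\beta\le s,\\ N^{-1/(d-2s+2\beta)},&\beta>s,\end{cases}
\tag{1}
$$

up to a logarithmic factor when $s=d/4\le\beta$. So the root-$N$ threshold is $d/3$ for nonsmooth dynamics. Each derivative of the dynamics lowers it by one third, until it reaches $d/4$. For example, Lipschitz policies in three dimensions can be matched at rate $N^{-1/2}$ with $\beta=0$, while every estimator confined to the class has worst-case regret at least of order $N^{-1/3}$.

To see where $d/3$ comes from, take $m>N$ equal cells, each with a random best action. A Hölder policy can lean toward that action by $m^{-s/d}$ in every cell. A learner that leaves the class can lean by a constant in the cells it has seen, and gains order $N/m$. The learner is ahead until $m=N^{d/(d-s)}$. At that point the benchmark gains only $N^{-s/(d-s)}$, which is at most $N^{-1/2}$ exactly when $s\ge d/3$.

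Three ingredients turn this example into a theorem. First, a step along the signs of an estimated gradient gains value even when the gradient is too noisy to estimate consistently. Second, although the value is not concave in a multi-stage policy, we bound its variation along a path to the benchmark by the gains of such steps. Third, signed combinations of spliced trajectories simulate a target policy with root-$N$ bias and with weights polynomial in the horizon.

Several components have precedents. Rakhlin et al. (2017) prove a lower bound $N^{-1/(p-1)}$ for misspecified regression, which is the exponent in the example when $p=d/s$. Gaining a small advantage from few observations is the subject of Goldman et al. (1995). The threshold $d/4$ is familiar from quadratic functionals, as is the use of higher-order expansions to remove bias (Bickel and Ritov, 1988; Robins et al., 2008). Trajectory splicing appears in Fonteneau et al. (2013), and replay by per-state rejection sampling in Mandel et al. (2016). Our lower bound for estimators confined to the class has the exponent of density estimation under Hölder adversarial losses (Singh et al., 2018; Liang, 2021).

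## 2 Setup

We observe $2N$ i.i.d. trajectories, $N\ge3$. A trajectory $\tau$ has states $X_h\in[0,1]^d$, actions $A_h\in[K]$ with $K\ge2$, and rewards $R_h\in[0,1]$, generated by

$$
X_1\sim q_0,\qquad A_h\sim\pi_{b,h}(\cdot\mid X_h),\qquad (R_h,X_{h+1})\sim q_h(\cdot\mid X_h,A_h),\qquad h\in[H].
$$

The logging policy is known and satisfies $\pi_{b,h}\ge b>0$. For a policy $\pi=(\pi_1,\dots,\pi_H)$, let $P_{q,\pi}$ be its trajectory law, and set

$$
Y=\frac1H\sum_{h=1}^H R_h,\qquad V(\pi)=P_{q,\pi}Y .
$$

Contextual bandits are the case $H=1$.

For $s>0$, the norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the derivatives of order $\lceil s\rceil-1$. For measurable $f$ we put $\|f\|_{C^0}=\|f\|_\infty$. Fix $L,B\ge1$ and $0\le\alpha<1/K$. The benchmark class is

$$
\Pi=\{\pi:\ \|\pi_h(a\mid\cdot)\|_{C^s}\le L\ \text{ and }\ \pi_h(a\mid\cdot)\ge\alpha\ \text{ for all }h,a\}.
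$$

Softmax policies with logits in a Hölder ball lie in such a class with $\alpha>0$.

The environment class $\mathcal E_\beta$ consists of all $q$ satisfying two conditions.

- **(E1) Coverage.** The law $q_0$ and the next-state marginal of each $q_h(\cdot\mid x,a)$ have Lebesgue densities at most $B$. Under $\pi_b$, each $X_h$ has density at least $1/B$.
- **(E2) Smoothness.** For all $h,a$ and all measurable $f$ with $|f|\le1$, the map $x\mapsto\int f\,dq_h(\cdot\mid x,a)$ has $C^\beta$ norm at most $L$.

Condition (E2) is vacuous for $\beta=0$. An estimator $\hat\pi$ may return any policy, and its regret is

$$
\operatorname{Reg}(\hat\pi)=\Big(\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi)\Big)_+ .
$$

The positive part prevents lucky samples from offsetting unlucky ones. Our lower bounds also hold without it.

Constants $c,C>0$ depend only on $(d,s,\beta,K,L,B,b,\alpha)$. The symbol $\Lambda$ denotes a quantity bounded by

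$$
CH^C\quad\text{if }0<\beta\le s,\qquad\qquad C^H\quad\text{otherwise}.
$$

All three may change from line to line. Since regret is at most one, in proving the upper bound we may assume that $N$ exceeds any given $\Lambda$. Finally, put

$$
\kappa(w)=\max\{(Nw^d)^{-1},(Nw^d)^{-1/2}\},\qquad \kappa_j=\kappa(2^{-j}),\qquad \gamma_j=2^{-js}.
$$

The width in (1) solves $w_\star^s\,\kappa(w_\star)=w_\star^\beta$.

## 3 Simulated trajectories and signed gradient steps

In this section $\alpha>0$. We first convert logged data into weighted data from a target policy.

**Lemma 1 (Simulation).** *There are known numbers $\bar W\le\Lambda$ and $n\ge cN/H$ with the following property. For every policy $\bar\pi$ and every $q\in\mathcal E_\beta$, there is a random pair $(W,\tau)$ with $|W|\le\bar W$ and*

$$
\big|\mathbb E[WF(\tau)]-P_{q,\bar\pi}F\big|\le\Lambda N^{-1/2}\|F\|_\infty\quad\text{for all bounded }F. \tag{2}
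$$

*Without knowing $q$, one can turn $N$ logged trajectories into $n$ pairs that coincide with i.i.d. copies of $(W,\tau)$ outside an event of probability at most $\Lambda e^{-\sqrt N/\Lambda}$.*

*Proof.* For $\beta=0$, use the logged trajectories with $W=\prod_h(\bar\pi_h/\pi_{b,h})(A_h\mid X_h)\le b^{-H}$. Now let $\beta>0$.

**Expansion around averaged dynamics.** Cut $[0,1]^d$ into $m=\lceil N^{1/(2d)}\rceil^d\asymp\sqrt N$ equal cubes. Let $\bar q_h(\cdot\mid x,a)$ be the average of $q_h(\cdot\mid x',a)$, where $x'$ follows the logging law of $X_h$ conditioned on the cube of $x$. By (E2), at every $(x,a)$ the total variation norm of $q_h-\bar q_h$ is at most

$$
\delta=CN^{-\min(\beta,1)/(2d)} .
$$

We may assume $H\delta\le1$.

For $S\subset[H]$, let $P_S$ be the trajectory law of $\bar\pi$ with kernels $q_h$ for $h\in S$ and $\bar q_h$ for $h\notin S$. The signed measure

$$
D_T=\sum_{S\subset T}(-1)^{|T\setminus S|}P_S
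$$

uses the kernel $q_h-\bar q_h$ at each $h\in T$ and $\bar q_h$ elsewhere, so its norm is at most $\delta^{|T|}$. Also $P_{q,\bar\pi}=\sum_TD_T$. With $k=\lceil d/\min(\beta,1)\rceil$,

$$
\Big\|P_{q,\bar\pi}-\sum_{|T|<k}D_T\Big\|\le\sum_{l\ge k}\binom Hl\delta^l\le e(H\delta)^k\le CH^kN^{-1/2}.
$$

Let $\bar W\le(2H+1)^k$ be the number of pairs $S\subset T$ with $|T|<k$. Draw such a pair uniformly, draw $\tau\sim P_S$, and set $W=(-1)^{|T\setminus S|}\bar W$. This gives (2).

**Sampling from $P_S$.** Divide the data into equal groups numbered $0,\dots,H$. Group $0$ forms one stack. For $h\ge1$, sort group $h$ into stacks according to the cube containing $X_h$.

Suppose the simulation has reached state $x$ at a stage $h\notin S$. Let $h+1,\dots,h'$ be the maximal run of following stages in $S$, which may be empty. Draw $a\sim\bar\pi_h(\cdot\mid x)$. Remove trajectories from the stage-$h$ stack of $x$ until one is accepted, accepting with probability

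$$
b^k\,\frac{\mathbf 1\{A_h=a\}}{\pi_{b,h}(A_h\mid X_h)}\prod_{l=h+1}^{h'}\frac{\bar\pi_l(A_l\mid X_l)}{\pi_{b,l}(A_l\mid X_l)} .
$$

There are at most $k$ ratios, so this is at most one. Its conditional mean given $X_h$ is $b^k$. The accepted segment $(R_h,X_{h+1},\dots,X_{h'+1})$ therefore has the law of one transition from $\bar q_h(\cdot\mid x,a)$ followed by true transitions under $\bar\pi$. Append it to the simulation. The state $X_1$ and any initial run of stages in $S$ come from group $0$ in the same way, without the indicator factor. If each stack is extended to an infinite i.i.d. sequence, this procedure yields exactly i.i.d. copies of $(W,\tau)$.

**The stacks suffice.** By (E1), a stack with $h\ge1$ has expected size at least $c'N/(Hm)$. Under every $P_S$ the states have densities at most $B$, so the stack receives at most $Bn/m$ requests in expectation. By Chernoff's inequality, except with probability $Ce^{-cn/m}$, it has at least half its expected size, receives at most $2Bn/m$ requests, and spends at most $4Bb^{-k}n/m$ items on them. Group $0$ is handled likewise with $m=1$. Take $n=\lfloor c''N/H\rfloor$ with $c''$ small, and apply a union bound over the $Hm+1$ stacks. ∎

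We next describe the policies from which steps are taken. Let $\mathcal P_j$ be the space of functions $f(a\mid x)$ that sum to zero over $a$ and are polynomials of degree less than $\max(s,\beta)$ on each dyadic cube $I$ of side $2^{-j}$. It has a basis $\Psi_j$ consisting of

$$
\psi(a\mid x)=D^{-1}\,\mathbf 1_I(x)\,\big(2^j(x-x_I)\big)^{\nu}\,\big(\mathbf 1\{a=a'\}-\mathbf 1\{a=K\}\big).
$$

Here $x_I$ is the center of $I$, $\nu$ is a multi-index, $a'<K$, and $D$ is the number of *types* $(\nu,a')$. Thus $|\Psi_j|=D2^{jd}$ and $\sum_{\psi\in\Psi_j}|\psi|\le1$. By equivalence of norms on polynomials, the coefficients of any $f\in\mathcal P_j$ are at most $C\|f\|_\infty$ in absolute value.

We fix a large constant $C_0$ and then a small constant $c_0$, as required in the proofs. Let $j_0$ be the least integer with $\gamma_{j_0}\le c_0/H$, and let $J$ be the least integer with $2^{-J}\le w_\star$. We may assume $J>j_0$. Levels $i,j$ range over $j_0,\dots,J$. Write $u\oplus_h f$ for the result of adding $f$ to stage $h$ of $u$.

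**Definition 1 (Anchors and probes).** The level-$j$ *increments* are

$$
\mathcal I_j=\Big\{\gamma_j\sum_{\psi\in\Psi_j}z_\psi\psi:\ z_\psi\in\mathbb Z,\ |z_\psi|\le C_0\Big\}.
$$

An *anchor* is a policy $\bar\pi\ge\alpha/2$ whose stages have the form $1/K+\gamma_{j_0}\sum_{\psi\in\Psi_{j_0}}z_\psi\psi$ with integer $z_\psi$. Given an anchor, put

$$
\mathcal S_i(\bar\pi)=\{u:\ u_h\in\bar\pi_h+\mathcal I_{j_0+1}+\dots+\mathcal I_i\ \text{ for all }h\}.
$$

Its level-$i$ *probes* magnify one increment to constant size:

$$
\mathcal U_i(\bar\pi)=\Big\{u\oplus_h\frac{\alpha e}{8C_0\gamma_i}:\ u\in\mathcal S_i(\bar\pi),\ h\in[H],\ e\in\mathcal I_i\Big\}.
$$

There are at most $e^\Lambda$ anchors, and $\log|\mathcal U_i(\bar\pi)|\le CH2^{id}$.

For a fixed anchor, with $(W,\tau)$ from Lemma 1, define

$$
\xi(f)=WY\prod_{h=1}^H\frac{f_h(A_h\mid X_h)}{\bar\pi_h(A_h\mid X_h)},\qquad
\widetilde V(f)=\mathbb E\,\xi(f),\qquad
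\rho_{h,j}(u)=\sum_{\psi\in\Psi_j}\big|\widetilde V(u_{-h},\psi)\big| .
$$

Here $(u_{-h},\psi)$ is $u$ with stage $h$ replaced by $\psi$. The functional $\widetilde V$ is linear in each stage. Hence $\rho_{h,j}(u)$ is the $\ell_1$ norm of its gradient in the stage-$h$, level-$j$ coefficients.

**Definition 2 (Signed gradient step).** Fix a probe $u$, a stage $h$ and a level $j$. Let $W'=6\bar W/\alpha$, and take a Poisson$(n/2)$ number of simulated pairs. For each pair and each $\psi\in\Psi_j$, cast the vote $\operatorname{sign}\xi(u_{-h},\psi)$ with probability $|\xi(u_{-h},\psi)|/W'$, and vote zero otherwise. Let $\hat\sigma_\psi$ be the sign of the total vote, with $\operatorname{sign}0=0$. The step returns

$$
u^{h,j}=u\oplus_h\frac\alpha8\sum_{\psi\in\Psi_j}\hat\sigma_\psi\psi .
$$

For small $c_0$, members of $\mathcal S_i(\bar\pi)$ are within $\alpha/(8H)$ of $\bar\pi$ in sup norm. Passing to a probe, or taking a step, changes one stage by at most $\alpha/8$. So all of these are policies with probabilities at least $\alpha/8$, and any partial product of their ratios to $\bar\pi$ is at most $e^{1/4}(5/4)^2<3$. The voting probabilities are therefore at most one. By (2), all these policies satisfy

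$$
|\widetilde V-V|\le\Lambda N^{-1/2}. \tag{3}
$$

**Remark 1.** Up to simulation bias, $\widetilde V(u_{-h},\psi)$ is the inner product of the advantage with the score $\psi/u_h$. The natural gradient (Kakade, 2001; Bibaut et al., 2026) is the direction of steepest ascent in the Fisher norm. Our step estimates the direction of steepest ascent in the sup norm of the coefficients. It can move by a constant amount in a cell containing a single observation.

**Lemma 2 (Gain of a step).** *Fix $u,h,j$, and suppose the step uses i.i.d. copies of $(W,\tau)$. There are a number $\Gamma\ge0$ and a random variable $\zeta\ge0$ such that $\mathbb E\zeta\le\Lambda N^{-1/2}$ and*

$$
\rho_{h,j}(u)\le\Gamma+\Lambda\sqrt{\kappa_j\Gamma},\qquad
\Gamma\le\frac{16}\alpha\big(\widetilde V(u^{h,j})-\widetilde V(u)\big)+\zeta .
$$

*Proof.* Write $\theta_\psi=\widetilde V(u_{-h},\psi)$.

**One coordinate.** Fix $\psi$, drop the subscript, and assume by symmetry that $\theta>0$. The total vote $U$ is a difference of independent Poisson variables. It has mean $\mu=n\theta/(2W')$ and variance $\omega\le(n/2)\Pr(X_h\in I)$, where $I$ is the cube of $\psi$.

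For $l\ge1$, the numbers $d_l=\Pr(U=l)-\Pr(U=-l)$ are nonnegative, and

$$
\sum_l d_l=\mathbb E\hat\sigma,\qquad \sum_l l\,d_l=\mu,\qquad \sum_l l^3d_l=\mathbb EU^3=\mu(1+3\omega+\mu^2).
$$

Hölder's inequality gives $\mathbb E\hat\sigma\ge\mu/\sqrt{1+3\omega+\mu^2}$. Cantelli's inequality gives

$$
\operatorname{Var}\hat\sigma\le4\Pr(U\le0)\le\frac{4\omega}{\omega+\mu^2}.
$$

Put $v_\psi=(2W'/n)\sqrt{1+3\omega}$ and $\Gamma_\psi=\theta_\psi^2/\sqrt{v_\psi^2+\theta_\psi^2}$. We have shown that

$$
\mathbb E[\theta_\psi\hat\sigma_\psi]\ge\Gamma_\psi,\qquad \operatorname{Var}(\theta_\psi\hat\sigma_\psi)\le4v_\psi\Gamma_\psi .
$$

These bounds are trivial when $\theta_\psi=0$.

**Summing the coordinates.** Let $\Gamma=\sum_\psi\Gamma_\psi$, which we may assume is positive. The cube probabilities sum to one, so $\sum_\psi v_\psi\le\Lambda\kappa_j$ and $\max_\psi v_\psi\le\Lambda N^{-1/2}$. By Cauchy–Schwarz, $\rho=\rho_{h,j}(u)$ satisfies

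$$
\rho^2\le\Gamma\sum_\psi\sqrt{v_\psi^2+\theta_\psi^2}\le\Gamma(\Lambda\kappa_j+\rho).
$$

This gives the first inequality.

Let $G=\sum_\psi\theta_\psi\hat\sigma_\psi=(8/\alpha)(\widetilde V(u^{h,j})-\widetilde V(u))$, and put $\zeta=(\Gamma-2G)_+$. The second inequality holds by definition. We have $\mathbb EG\ge\Gamma$. Under Poisson sampling, signs of the same type are independent across cubes, so $\operatorname{Var}G\le4D\Gamma\max_\psi v_\psi$. Finally,

$$
\zeta\le\big(2(\mathbb EG-G)-\Gamma\big)_+\le(\mathbb EG-G)^2/\Gamma ,
$$

and hence $\mathbb E\zeta\le\Lambda N^{-1/2}$. ∎

## 4 Cross-fitted minimax optimal policy estimator

The estimator takes a step from each probe on one split of the data and selects among the results on the other. Let $\ell_j=1+\min(j,J-j)$. For a sufficiently large $\Lambda_1$ of the form $\Lambda$, set

$$
\operatorname{pen}(i,j)=\Lambda_1\sqrt{(2^{id}+\ell_j)/N}.
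$$

> **Algorithm 1: Cross-fitted policy learning by signed gradient steps**
>
> **Input:** two independent splits of $N$ trajectories.
>
> 1. For each anchor $\bar\pi$, apply Lemma 1 to the first split. For all $i,j,h$ and $u\in\mathcal U_i(\bar\pi)$, compute $u^{h,j}$. Record $u$ and $u^{h,j}$ as candidates with label $(\bar\pi,i,j)$.
> 2. For each anchor, apply Lemma 1 to the second split. For each candidate $f$ with that anchor, let $\widehat V(f)$ be the sample mean of $\xi(f)$.
> 3. Return a candidate $\hat\pi_\star$ maximizing $\widehat V(f)-\operatorname{pen}(i,j)$.
>
> If a stack runs out or a Poisson count exceeds $n$, return the uniform policy.

**Theorem 1 (Minimax regret).** *Let $0<s<d/2$, $\beta\ge0$ and $0<\alpha<1/K$. For every horizon $H$,*

$$
\frac cH\,r_N\ \le\ \inf_{\hat\pi}\sup_{q\in\mathcal E_\beta}\mathbb E\operatorname{Reg}(\hat\pi)\ \le\ \sup_{q\in\mathcal E_\beta}\mathbb E\operatorname{Reg}(\hat\pi_\star)\ \le\ \Lambda\,r_N ,
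$$

*except that the last bound is multiplied by $\log^3N$ when $s=d/4\le\beta$.*

The next theorem shows that this rate requires both leaving the class and a positive floor $\alpha$.

**Theorem 2.** *Let $0<s<d/2$ and $\beta\ge0$.*

*(a) Every estimator with values in $\Pi$ satisfies*

$$
\sup_{q\in\mathcal E_\beta}\mathbb E\operatorname{Reg}(\hat\pi)\ge\frac cH\,N^{-(s+\beta)/(d+2\beta)} .
$$

*(b) If $\alpha=0$, every estimator satisfies the same bound divided by $\log N$.*

**Remark 2.** By (1), $r_N=N^{-1/2}$ exactly when $3s+\min(s,\beta)\ge d$. In this region the constant can be made polynomial in $H$ for every $\beta>0$, by running the algorithm with $\min(s,\beta)$ in place of $\beta$. The degree of the polynomial depends on $d$, $s$ and $\beta$. We do not claim that the dependence on $H$ is optimal.

**Remark 3.** The exponent in Theorem 2 is below $1/2$ for all $s<d/2$ and all $\beta$. So no update that remains in $\Pi$, including the flow of Bibaut et al. (2026), has uniformly root-$N$ unregularized regret here. This is consistent with their theorem, which concerns the regularized value and includes a remainder term.

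**Remark 4.** For $\beta=0$, the upper bound needs neither (E1) nor Markov dynamics. Lemma 1 is then plain importance sampling. In the approximation step below one can take $\pi'_h=\pi_h^J$, since coupling the actions gives $|V(\pi)-V(\pi')|\le CH\gamma_J$. Thus $s\ge d/3$ gives root-$N$ regret for arbitrary history-dependent dynamics and any fixed horizon.

**Remark 5.** For $H=1$, the gradient does not depend on $u$, so the proof uses only the anchors as probes. There are then $O(\log N)$ candidates, each with $O(N)$ nonzero coefficients. For $H>1$ the algorithm enumerates exponentially many probes, and we make no claim of computational efficiency.

*Proof of the upper bound in Theorem 1.* We bound the variation of the value along a path to the benchmark by the gains of steps from probes. Validation then bounds those gains in terms of the value of $\hat\pi_\star$.

By Lemma 1, a Poisson tail bound and a union bound over anchors, the algorithm agrees with its idealized version, which uses unlimited i.i.d. pairs, with probability at least $1-N^{-1/2}$. It suffices to analyze that version. Fix $q\in\mathcal E_\beta$ and a policy $\pi\in\Pi$ whose value is within $N^{-1/2}$ of the supremum.

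**Approximation of the benchmark.** Suppose that $f\ge3\alpha/4$ is a one-stage policy, and that for each level $j$ the function $f-1/K$ is within $C_1\gamma_j$ of some $p_j\in\mathcal P_j$ in sup norm. Let $[\,\cdot\,]_j$ round the coefficients in the basis $\Psi_j$ to $\gamma_j\mathbb Z$. Following the construction of nets by Kolmogorov and Tikhomirov (1959), set

$$
f^{j_0}=1/K+[p_{j_0}]_{j_0},\qquad f^j=f^{j-1}+[1/K+p_j-f^{j-1}]_j .
$$

Then $\|f^j-f\|_\infty\le(C_1+1)\gamma_j$. It follows that $f^j-f^{j-1}\in\mathcal I_j$ if $C_0$ is large in terms of $C_1$, and that $f^{j_0}\ge\alpha/2$ if $c_0$ is small.

We use this to construct an anchor $\bar\pi$ and a policy $\pi'\in\mathcal S_J(\bar\pi)$. Let $Q_h$ be the action-value function of $\pi'$ for the rewards $H^{-1}\sum_{l\ge h}R_l$. It depends only on $\pi'_{h+1},\dots,\pi'_H$, and (E2) gives $\|Q_h(\cdot,a)\|_{C^\beta}\le L$. The performance difference identity (Kakade and Langford, 2002) states that

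$$
V(\pi)-V(\pi')=\sum_hP_{q,\pi}\sum_aQ_h(X_h,a)\,(\pi_h-\pi'_h)(a\mid X_h). \tag{4}
$$

*Case $\beta\le s$.* Work backward from $h=H$. Let $g_h=Q_h-K^{-1}\sum_aQ_h(\cdot,a)$, and put

$$
\eta=\frac\alpha4\,2^{-J(s-\beta)},\qquad f_h=\pi_h+\eta g_h\ge\frac{3\alpha}4 .
$$

At level $j\le J$, piecewise Taylor approximation of $f_h$ has error at most $C(\gamma_j+\eta2^{-j\beta})\le C_1\gamma_j$. For $\beta=0$ we approximate $g_h$ by zero. Set $\pi'_h=f_h^J$ and $\bar\pi_h=f_h^{j_0}$. At every state,

$$
\sum_aQ_h(\pi_h-\pi'_h)\le-\eta\|g_h\|_2^2+C\gamma_J\|g_h\|_2\le C\gamma_J^2/\eta\le C2^{-J(s+\beta)},
$$

where $\|\cdot\|_2$ is the Euclidean norm over actions. By (4),

$$
V(\pi)\le V(\pi')+\Lambda r_N. \tag{5}
$$

*Case $\beta>s$.* Set $\pi'_h=\pi_h^J$ and $\bar\pi_h=\pi_h^{j_0}$. Since $\pi'\ge\alpha/8$, (E1) shows that the density $p$ of $X_h$ under $\pi'$ lies between $(\alpha/8)^H/B$ and $B$.

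On a level-$J$ cube $I$, the contrast $g=Q_h(\cdot,a)-Q_h(\cdot,K)$ is within $C2^{-J\beta}$ of its Taylor polynomial $g_I$. Let $\theta^\circ_\psi=\int p(x)\sum_{a'}\psi(a'\mid x)Q_h(x,a')\,dx$. Equivalence of norms on polynomials gives

$$
C^{-H}|I|\,\|g_I\|_\infty^2\le\int_I g_I^2\,p\le C\|g_I\|_\infty\Big(\sum_{\psi\in\Psi_J\text{ on }I}|\theta^\circ_\psi|+2^{-J\beta}|I|\Big).
$$

Applying (2) in the direction $\sum_\psi\operatorname{sign}(\theta^\circ_\psi)\psi$ gives $\sum_\psi|\theta_\psi^\circ|\le\rho_{h,J}(\pi')+\Lambda N^{-1/2}$. Summing over cubes, we obtain

$$
\int|g|\,dx\le C^H\big(\rho_{h,J}(\pi')+2^{-J\beta}+N^{-1/2}\big).
$$

The state densities under $\pi$ are at most $B$, and $\|\pi_h-\pi_h'\|_\infty\le C\gamma_J$. So (4) yields

$$
V(\pi)\le V(\pi')+C^H\gamma_J\sum_h\rho_{h,J}(\pi')+\Lambda r_N. \tag{6}
$$

**Validation.** Condition on the first split. At most $\exp(\Lambda2^{id})$ candidates have level indices $(i,j)$. For each of them, $\widehat V(f)$ averages $n$ i.i.d. terms bounded by $3\bar W$, with bias bounded by (3). Define

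$$
Z=\max_f\big(|\widehat V(f)-V(f)|-\operatorname{pen}(i,j)\big)_+ ,
$$

where the maximum is over all labeled candidates. For large $\Lambda_1$, Hoeffding's inequality gives

$$
\Pr(Z>z)\le\sum_{i,j}2e^{-2^{id}-\ell_j}e^{-Nz^2/\Lambda}\le Ce^{-Nz^2/\Lambda}.
$$

Hence $\mathbb EZ\le\Lambda N^{-1/2}$. By the selection rule, every candidate satisfies

$$
V(f)\le V(\hat\pi_\star)+2Z+2\operatorname{pen}(i,j).
$$

From now on we use the anchor $\bar\pi$ constructed above. It is itself a candidate, with penalty at most $\Lambda N^{-1/2}$. By (3), we can therefore choose

$$
M=V(\hat\pi_\star)+2Z+\Lambda N^{-1/2}
$$

so that

$$
\widetilde V(\bar\pi)\le M,\qquad \widetilde V(f)\le M+2\operatorname{pen}(i,j)\quad\text{for all }f\text{ with label }(\bar\pi,i,j). \tag{7}
$$

**A path to the benchmark.** Go from $u^0=\bar\pi$ to $\pi'$ by adding the increments of $\pi'$ one at a time, in nondecreasing order of level:

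$$
u^t=u^{t-1}\oplus_{h_t}e_t,\qquad e_t\in\mathcal I_{j_t}.
$$

Put $\epsilon_t=8C_0\gamma_{j_t}/\alpha$. By linearity in stage $h_t$,

$$
|\widetilde V(u^t)-\widetilde V(u^{t-1})|\le\epsilon_t\,\rho_{h_t,j_t}(u^{t-1}).
$$

If $\beta>s$, append one further index for each stage, with $e_t=0$, $j_t=J$, and $\epsilon_t$ equal to the coefficient $C^H\gamma_J$ in (6). In both cases, by the choice of $j_0$ and because $N\ge\Lambda$,

$$
\sum_{t\ge1}\epsilon_t\le Cc_0\le1. \tag{8}
$$

Define

$$
\Delta=M-\min_t\widetilde V(u^t)\ge0,\qquad \mathcal T=\sum_{t\ge1}\epsilon_t\,\rho_{h_t,j_t}(u^{t-1}).
$$

Telescoping from the minimizing index and using (3) with (5) or (6) gives

$$
V(\pi)\le M-\Delta+\mathcal T+\Lambda r_N. \tag{9}
$$

It remains to show that $\mathcal T$ exceeds $\Delta$ by little.

**Gradients at the probes.** For $t\ge1$, let

$$
v^t=u^{t-1}\oplus_{h_t}(e_t/\epsilon_t),\qquad v_-^t=u^{t-1}\oplus_{h_t}(-e_t/\epsilon_t).
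$$

Both belong to $\mathcal U_{j_t}(\bar\pi)$. Also put $v^0=\bar\pi$, of level $j_0$, and $\epsilon_0=1$. None of these probes depends on the data.

We have $u^t=(1-\epsilon_t)u^{t-1}+\epsilon_tv^t$, and these three policies differ in only one stage. Each $\rho_{h,j}$ is nonnegative and convex in each stage separately. Hence $\rho_{h,j}(u^t)\le\rho_{h,j}(u^{t-1})+\epsilon_t\rho_{h,j}(v^t)$, and iterating gives

$$
\mathcal T\le\sum_{0\le r<t}\epsilon_r\epsilon_t\,\rho_{h_t,j_t}(v^r). \tag{10}
$$

Fix $r<t$, and write $i=j_r$, $j=j_t$ and $h=h_t$, so that $i\le j$. The probe $v^r$ cannot have low value, because its reflection would then have high value. Indeed, for $r\ge1$, linearity and (7) give

$$
\widetilde V(v^r)=2\widetilde V(u^{r-1})-\widetilde V(v_-^r)\ge M-2\Delta-2\operatorname{pen}(i,j).
$$

The same lower bound holds for $r=0$ by the definition of $\Delta$. Applying (7) to the step from $v^r$, we get

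$$
\widetilde V\big((v^r)^{h,j}\big)-\widetilde V(v^r)\le2\Delta+4\operatorname{pen}(i,j).
$$

Let $\zeta_{rt}$ be the variable that Lemma 2 attaches to this step, and put $p_{rt}=\operatorname{pen}(i,j)+\zeta_{rt}$. The lemma gives

$$
\rho_{h,j}(v^r)\le C\Delta+\Lambda\sqrt{\kappa_j\Delta}+\Lambda\big(p_{rt}+\sqrt{\kappa_jp_{rt}}\big). \tag{11}
$$

The coefficient of $\Delta$ here is $32/\alpha$, which does not depend on $c_0$ or $H$. Since $\mathbb Ep_{rt}\le\Lambda\kappa_i\sqrt{\ell_j}$ and $\kappa_i\le\kappa_j$, the last term in (11) has expectation at most $\Lambda\sqrt{\kappa_i\kappa_j\ell_j}$.

**Absorbing the variation.** Set

$$
\Sigma=\sum_{j=j_0}^J\gamma_j\sqrt{\kappa_j\ell_j}.
$$

Each level occurs at most $2H$ times along the path, and $\epsilon_t\le\Lambda\gamma_{j_t}$ for all $t\ge0$. Insert (11) into (10) and consider its three terms.

- By (8), the first contributes at most $Cc_0\Delta$, which is at most $\Delta/2$ for small $c_0$.
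- The second contributes at most $\Lambda\Sigma\sqrt\Delta\le\Delta/2+\Lambda\Sigma^2$.
- The third contributes a nonnegative variable with expectation at most $\Lambda\Sigma^2$.

Thus $\mathcal T\le\Delta+\Xi$, where $\Xi\ge0$ and $\mathbb E\Xi\le\Lambda\Sigma^2$. The term $\Delta$ cancels in (9), leaving

$$
\mathbb E\operatorname{Reg}(\hat\pi_\star)\le\Lambda(r_N+\Sigma^2).
$$

**Summing over levels.** We have

$$
\gamma_j\sqrt{\kappa_j}=\max\big\{N^{-1/4}2^{j(d/4-s)},\ N^{-1/2}2^{j(d/2-s)}\big\}.
$$

The second sequence increases geometrically. Since $\ell_j\le1+J-j$, it contributes at most $C\gamma_J\sqrt{\kappa_J}$ to $\Sigma$. The same holds for the first sequence if $s<d/4$. If $s>d/4$, the first sequence contributes at most $CN^{-1/4}$, because $\ell_j\le1+j$. If $s=d/4$, it contributes at most $CN^{-1/4}\log^{3/2}N$.

Finally, $\gamma_J^2\kappa_J\asymp w_\star^{s+\beta}$. So $\Sigma^2\le Cr_N$, with an additional term $CN^{-1/2}\log^3N$ when $s=d/4$. If $\beta<s=d/4$, this term is at most $Cr_N$. ∎

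*Proof of the lower bound in Theorem 1 and of Theorem 2.* All three bounds use a prior that hides independent signs in small cubes.

**The environments.** Let the states be independent and uniform, whatever the actions. Let all rewards vanish except $R_H$, which is Bernoulli with mean $Q_\sigma(X_H,A_H)$. Only the last-stage policy matters, and we denote it by $\pi(a\mid x)$. Any dependence on the earlier history can be averaged out.

Fix a nonzero smooth $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$ and orthogonal to all polynomials of degree less than $s$. A normalized high-order derivative of a bump function will do. For $1/w$ an integer, cut $[0,1]^d$ into $m=w^{-d}$ cubes. Let $\varphi_i$ be $\varphi$ translated and dilated to cube $i$. For independent uniform signs $\sigma_i$, put

$$
Q_\sigma(x,a)=\frac12+\delta\sum_i\sigma_i\varphi_i(x)\chi(a),\qquad \chi(a)=\mathbf 1\{a=1\}-\mathbf 1\{a=2\}.
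$$

If $\delta\le cw^\beta$, these environments lie in $\mathcal E_\beta$ and $Q_\sigma\in[1/4,3/4]$. Their values satisfy

$$
HV(\pi)=\frac12+\frac\delta m\sum_i\sigma_iz_i(\pi),\qquad z_i(\pi)=m\int\varphi_i(x)\big(\pi(1\mid x)-\pi(2\mid x)\big)\,dx .
$$

The policy $1/K+cw^s\sum_i\sigma_i\varphi_i\chi$ belongs to $\Pi$ and has $\sigma_iz_i\ge c_1w^s$ for all $i$, for some constant $c_1>0$.

**The posterior.** The likelihood factors over cubes. Hence $\mathbb E[\sigma_i\mid\text{data}]=\tanh(\mathcal L_i/2)$, where $\mathcal L_i$ is the log-likelihood ratio for $\sigma_i$.

Given $\sigma$, the variable $\mathcal L_i$ is a sum of $2N$ i.i.d. terms. Each is at most $C\delta$ in absolute value and vanishes outside an event of probability $w^d$. Its mean is a Kullback–Leibler divergence up to sign, and so is at most $C\delta^2w^d$ in absolute value. First and second moment bounds give

$$
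\mathbb E|\mathcal L_i|\le C\min\big\{\delta Nw^d,\ \delta\sqrt{Nw^d}+\delta^2Nw^d\big\}.
$$

Since $|\tanh x|\le\min(1,|x|)$, it follows that $\mathbb E|\tanh(\mathcal L_i/2)|\le C\delta/\kappa(w)$. So an estimator that always satisfies $|z_i(\hat\pi)|\le\bar z$ has Bayes regret at least

$$
\frac\delta H\Big(c_1w^s-\frac{C\bar z\,\delta}{\kappa(w)}\Big). \tag{12}
$$

**Arbitrary estimators.** We can always take $\bar z=1$. Let $\delta=\eta w^s\kappa(w)$ for a small constant $\eta$. The requirement $\delta\le cw^\beta$ holds both for $w=1$ and for $w=1/\lceil1/w_\star\rceil$. The bound (12) is then at least $cw^{2s}\kappa(w)/H$. The two choices of $w$ give $cN^{-1/2}/H$ and $cw_\star^{s+\beta}/H$. This completes Theorem 1.

**Estimators in the class.** For $\hat\pi\in\Pi$, Taylor expansion and the vanishing moments of $\varphi$ give $\bar z\le Cw^s$. Take $w=1/\lceil N^{1/(d+2\beta)}\rceil$, so that $\kappa(w)\asymp w^\beta$, and let $\delta=\eta w^\beta$. For small $\eta$, (12) is at least $cw^{s+\beta}/H$. This proves Theorem 2(a).

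**Benchmarks without a floor.** Keep this last $w$, take $\varphi$ to be a nonnegative bump function, and let $\delta=\eta w^\beta/\log N$. Put

$$
Q_\sigma(x,a)=\frac12+\delta\,\mathbf 1\{a=1\}\sum_i\Big(\sigma_i-\frac12\Big)\varphi_i(x).
$$

When $\alpha=0$, the class contains the policy that plays action $1$ with probability $cw^s\sum_i\mathbf 1\{\sigma_i=1\}\varphi_i(x)$ and action $2$ otherwise. For this policy, the prior mean of $HV-1/2$ is at least $c_2\delta w^s$ for some $c_2>0$.

An estimator has positive posterior gain in cube $i$ only if $\tanh(\mathcal L_i/2)>1/2$, which requires $\mathcal L_i>1$. So its mean of $HV-1/2$ is at most $\delta\max_i\Pr(\mathcal L_i>1)$. The bounds on the summands of $\mathcal L_i$ still hold, and Bernstein's inequality gives

$$
\Pr(\mathcal L_i>1)\le\exp\Big(-\frac c{\delta^2Nw^d+\delta}\Big)\le N^{-c/\eta}\le\frac{c_2w^s}2
$$

for small $\eta$. The Bayes regret is therefore at least $c_2\delta w^s/(2H)$, which proves Theorem 2(b). ∎
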